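# Sharp Lower Bounds on the Weak Robust Compatibility of Euclidean Counterfactual Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak Robust Compatibility (WRC), introduced by Xu and Wu, measures how much the cost of a counterfactual explanation varies within radius $r$ of an instance. They propose to search for instances with small WRC, and to prefer explanation algorithms with small mean WRC. We determine how far these procedures can go for Euclidean cost on $[0,1]^K$, $K\ge3$, and any classifier whose boundary is nonempty and has zero volume. Normalize WRC so that a hyperplane scores $1$.

At an interior instance of cost $D\gg r\sqrt K$, nearest counterfactuals cannot score much below $1/2$, and this constant is optimal as $K\to\infty$. A score of $1-\varepsilon$ forces the counterfactual to move at least $\varepsilon D/(2r)-2$ times as fast as the instance, on average.

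For uniform instances, with perturbations reflected at the faces of the cube, every explanation algorithm has mean score at least $1-(1+o(1))\bar\iota-(K-1)\eta$. Here $\bar\iota$ is the instability of the nearest-counterfactual direction, $\eta$ is the algorithm's mean relative excess cost, and $o(1)\to0$ as $K\to\infty$. The coefficients $1$ and $K-1$ are optimal. Conversely, nearest counterfactuals have mean score at most $1-(2/9-o(1))\bar\iota$. For them, a lower mean WRC is therefore equivalent, up to absolute constants, to *less* stable directions.

## 1 Introduction

Automated decisions are increasingly expected to come with explanations. An explanation is of little use if a nearly identical applicant would have received a very different one, so explanations need a measure of robustness.

**Counterfactual Explanation.** A counterfactual explanation of an instance $x$ is a nearby point that the classifier labels differently [Wachter et al., 2017]. It has a length, which is the cost of changing the decision, and a direction, which says what to change. The nearest counterfactual can jump when $x$ moves slightly, and the shape of the decision boundary can force such jumps [Laugel et al., 2019].

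**Weak Robust Compatibility.** Xu and Wu [2024] therefore distinguish two measures. Strong Robust Compatibility (SRC) is the local variation of the counterfactual itself. WRC is the local variation of its length, which they call the explanatory strength. They use WRC in two ways. Their WRC-Test replaces an instance by a nearby one whose WRC is below a threshold. They also propose to select, among several Counterfactual Explanation Generation Algorithms (CEGAs), the one with the smallest mean WRC. This raises a question: how much can WRC be lowered, and what does lowering it do to the explanations?

**Contributions.** We answer this question for Euclidean cost on the cube in dimension $K\ge3$. No smoothness of the classifier is needed.

- For WRC-Test with nearest counterfactuals, Section 4 shows that the gain over a hyperplane is essentially at most a factor of two, at interior instances whose cost is large compared with $r\sqrt K$. Any fixed gain there forces a large SRC.
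- For the mean WRC under the uniform distribution, with reflection at the faces, Section 5 proves a lower bound for every CEGA. For nearest counterfactuals it proves an upper bound of the same form, with dimension-free constants. A version for densities bounded above and below follows.
- Section 6 constructs examples. They show that the constants $1/2$, $1$ and $K-1$ in the lower bounds are optimal (the first as $K\to\infty$). For Gaussian weights, they show that the constant $2/9$ in the upper bound cannot be raised beyond $1/4$.

All proofs not given in the main text are in the Appendix.

## 2 Related works

Alvarez-Melis and Jaakkola [2018] measured the robustness of explanations by local Lipschitz estimates. Xu and Wu [2024] introduced WRC and supported WRC-Test with experiments. They also stated oracle inequalities for the mean WRC under smoothness and noise conditions. They give no lower bound on WRC and no inequality relating it to SRC.

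The mean WRC is a nonlocal total variation in the sense of Bourgain et al. [2001]. It is classical that such a functional is at most the corresponding multiple of the total variation and converges to it as the radius shrinks. Our subject is the deficit in that inequality. Chambolle et al. [2020] analyzed the deficit for strongly convex integrands, and noted that their hypothesis excludes the absolute value, which is the integrand in WRC. We handle the absolute value for distance functions, from both sides and at every radius.

The closest idea is Chatterjee's [2008] equivalence between superconcentration and chaos: a Gaussian maximum has unusually small variance exactly when its maximizer is unstable. Theorem 4 is a first-moment counterpart. It does not follow from the second-moment argument, because the Cauchy–Schwarz inequality loses a factor $\sqrt{\pi/2}$, which exceeds the whole effect when the instability is small.

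We borrow three further devices. Conjugating the Laplacian by the exponential of a Lipschitz function is the method of Davies [1987]; our exponent is imaginary. Theorem 6 uses a nonlocal calibration, as in Cabré [2020]. Theorem 3 rests on the convexity of $|x|^2-\mathrm{dist}(x,\Gamma)^2$, which Chazal et al. [2007] used to study nearest-point maps.

## 3 Preliminaries

### 3.1 Counterfactual Explanations

Let $\mathcal X=[0,1]^K$ with $K\ge3$, and let $|\cdot|$ be the Euclidean norm. A *classifier* is a map $h:\mathcal X\to\{-1,1\}$ whose decision boundary $\Gamma$, taken relative to $\mathcal X$, is nonempty and has zero volume. We fix $h$ and omit it from the notation.

A *CEGA* is a measurable map $\mathcal C$ that sends $x$ to a point in the closure of $\{h\ne h(x)\}$. Its cost is $D_{\mathcal C}(x)=|x-\mathcal C(x)|$. The smallest possible cost is
$$D(x)=\mathrm{dist}(x,\Gamma).$$
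It is attained by the CEGA $\mathcal C_d$ that returns a nearest point of $\Gamma$.

We extend costs to $\mathbb R^K$ by repeated reflection in the faces of the cube. The folding map $\mathbb R^K\to\mathcal X$ is $1$-Lipschitz and is an isometry on each unit cell. Hence the extension of $D$ is the distance to the reflected copies of $\Gamma$. It is $2$-periodic, and averages over $\mathcal X$ of reflection-invariant functions equal averages over the torus $\mathbb T=(\mathbb R/2\mathbb Z)^K$.

We use the following standard facts [Federer, 1959]. The function $D$ is $1$-Lipschitz. At almost every $x$ the gradient $u(x)=\nabla D(x)$ exists and
$$|u(x)|=1,\qquad \mathcal C_d(x)=x-D(x)u(x).\tag{1}$$
Thus $-u(x)$ is the direction of the nearest counterfactual. At other points off $\Gamma$ we define $u$ by (1).

### 3.2 Robust Compatibility

Fix a radius $r>0$ and a positive nonincreasing weight $\varphi$ with $\int_0^r\rho^K\varphi(\rho)\,d\rho<\infty$. Following Xu and Wu [2024], put
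$$\mathrm{WRC}_x(\mathcal C)=\int_{|v|<r}|D_{\mathcal C}(x+v)-D_{\mathcal C}(x)|\,\varphi(|v|)\,dv,$$
$$\mathrm{SRC}_x(\mathcal C)=\int_{|v|<r}|\mathcal C(x+v)-\mathcal C(x)|\,\varphi(|v|)\,dv.$$
These are their definitions whenever $B(x,r)\subset\mathcal X$, and we use SRC only in that case. Near the faces they discard the part of the ball outside $\mathcal X$, whereas we reflect it. Remark 2 compares the two conventions.

Throughout, $\theta$ is uniform on the unit sphere, $G$ is a standard Gaussian vector, and $m_K=\mathbb E|\theta_1|$. Since $m_K\,\mathbb E|G|=\sqrt{2/\pi}$, we have $1/m_K\le\sqrt{\pi K/2}$.

## 4 The Limits of WRC-Test

### 4.1 Normalizing WRC

Let $\nu$ be the probability measure on $(0,r)$ with density proportional to $\rho^K\varphi(\rho)$. Let $W_0=\int_{|v|<r}|v_1|\varphi(|v|)\,dv$. This is the WRC of a hyperplane at an instance away from that hyperplane and from the faces.

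**Definition 1 (Normalized scores).** We set
$$w_{\mathcal C}(x)=\frac{\mathrm{WRC}_x(\mathcal C)}{W_0}=\int\frac{\mathbb E_\theta|D_{\mathcal C}(x+\rho\theta)-D_{\mathcal C}(x)|}{m_K\rho}\,d\nu(\rho),$$
$$s(x)=\frac{m_K\,\mathrm{SRC}_x(\mathcal C_d)}{W_0}=\int\frac{\mathbb E_\theta|\mathcal C_d(x+\rho\theta)-\mathcal C_d(x)|}{\rho}\,d\nu(\rho).$$
We write $w$ for $w_{\mathcal C_d}$.

So $s(x)$ is the average speed of the counterfactual relative to the instance. For a hyperplane, $w=1$ and $s\le1$.

**Definition 2 (Direction instability).** We set
$$\iota(x)=\int\mathbb E_\theta\big[1-\langle u(x),u(x+\rho\theta)\rangle\big]\,d\nu(\rho).$$

**Remark 1.** The quantity $\iota(x)$ is one minus the mean cosine between the advice given at $x$ and the advice given nearby. It counts smooth turning, jumps, and the reversal of direction across $\Gamma$.

### 4.2 How Far Can WRC-Test Lower WRC?

For $\Delta>0$ and any unit vector $e$, define
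$$\omega(\Delta)=\int\frac{\mathbb E_\theta\big(\Delta-|\Delta e+\rho\theta|\big)_+}{m_K\rho}\,d\nu(\rho).$$

**Theorem 1.** *If $B(x,r)\subset\mathcal X$ and $D(x)=\Delta>0$, then*
$$w(x)\ge\omega(\Delta),\qquad\text{and}\qquad \frac12-\frac{r}{4m_K\Delta}\le\omega(\Delta)\le\frac12 .$$

Example 1 attains the floor $\omega(\Delta)$ up to $O(K^{-1/2})$ when $t\varphi(t)$ is nondecreasing. The next theorem shows what happens at instances that score below a hyperplane.

**Theorem 2.** *If $B(x,r)\subset\mathcal X$ and $D(x)>0$, then*
$$s(x)\ge\frac{D(x)}{2r}\big(1-w(x)\big)-2 .$$

The experiments of Xu and Wu use $r=10^{-5}K$ and $\varphi(t)=1/(t+10^{-6})$. Take $K=20$ and an interior instance of cost $0.3$. Theorem 1 gives $w(x)\ge0.499$ for every classifier. If the instance scores even $10\%$ better than a hyperplane, Theorem 2 gives $s(x)\ge73$. Its SRC is then at least $73$ times that of a hyperplane.

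Such instances are rare, because WRC is nearly constant away from the decision boundary.

**Theorem 3.** *For every classifier,*
$$\int_{\mathcal X}D(x)\,|w(x)-1|\,dx\le\frac r{m_K}\le r\sqrt{\pi K/2}.$$

**Corollary 1.** *Run Algorithm 1 of Xu and Wu with $\mathcal C_d$, the exact WRC and the threshold $(1-\varepsilon)W_0$. Start from a random instance with density at most $b$. The probability of accepting, within $N$ steps, an instance with $B(x,r)\subset\mathcal X$ and $D(x)\ge\Delta$ is at most $(N+1)br/(m_K\varepsilon\Delta)$.*

*Proof.* Continue the search without stopping. Each iterate is the initial instance plus an independent increment, so it has density at most $b$. Apply Theorem 3, Markov's inequality and a union bound. ∎

These results concern exact nearest counterfactuals. They do not apply directly to the heuristic generators in the experiments of Xu and Wu. Theorem 6 below covers arbitrary generators, on average.

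## 5 A Two-Sided Law for the Mean WRC

### 5.1 Motivation

A CEGA is selected by its mean WRC, so we now ask how small that mean can be. We write $\bar w_{\mathcal C}$, $\bar w$ and $\bar\iota$ for the averages of $w_{\mathcal C}$, $w$ and $\iota$ over $\mathcal X$. A CEGA may also return counterfactuals that are longer than necessary.

**Definition 3 (Relative excess cost).** We set
$$\eta(\mathcal C)=\int_{\mathcal X}\frac{D_{\mathcal C}(x)-D(x)}{D(x)}\,dx\in[0,\infty].$$

### 5.2 Assumptions

**Instances.** Theorems 4–6 use the uniform distribution. Theorem 7 allows any density with values in $[a,b]$, $a>0$, which is the assumption of Xu and Wu. All four use reflection at the faces.

**Remark 2.** For $\mathcal C_d$, discarding the part of the ball outside $\mathcal X$ lowers $\bar w$ by at most $Kr$. Indeed, the cost changes by at most $\rho$, and $x+\rho\theta$ leaves $\mathcal X$ with probability at most $\rho\,\mathbb E\|\theta\|_1=Km_K\rho$. Discarding also lowers $\bar\iota$. So the upper bound in Theorem 5 holds unchanged under the original convention.

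**Weights.** The cleanest case is the *Gaussian weight* $\varphi(t)=e^{-t^2/(2\sigma^2)}$ with $r=\infty$. For uniform $x$ it gives $\bar w=\mathbb E|D(x+\sigma G)-D(x)|/(\sigma\sqrt{2/\pi})$. In this case we measure instability by
$$J(\sigma)=1-\mathbb E\langle u(x),u(x+\sigma G)\rangle .$$

### 5.3 Theoretical Results

**Theorem 4.** *For the Gaussian weight, every classifier and every $\sigma>0$,*
$$1-J(\sigma)\le\bar w\le1-\tfrac29J(\sigma).$$

In particular, the normalized mean WRC is never smaller than the mean cosine between neighbouring explanations. The same law holds for all weights.

**Theorem 5.** *There are constants $A_K,B_K\in(0,\infty)$, depending only on $K$, with $A_K\to2/9$ and $B_K\to1$ as $K\to\infty$, such that for every classifier, radius and weight,*
$$1-B_K\bar\iota\le\bar w\le1-A_K\bar\iota .$$

Since the sequences converge to positive limits, $1-\bar w$ and $\bar\iota$ are comparable up to absolute constants. We next allow any CEGA.

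**Theorem 6.** *For every classifier, radius, weight and CEGA $\mathcal C$,*
$$\bar w_{\mathcal C}\ge\bar w-(K-1)\eta(\mathcal C)\ge1-B_K\bar\iota-(K-1)\eta(\mathcal C).$$
*For the Gaussian weight, $\bar w_{\mathcal C}\ge1-J(\sigma)-(K-1)\eta(\mathcal C)$.*

For nonuniform instances we consider $(1-w)_+$. This is the gain over a hyperplane that WRC-Test can select for.

**Theorem 7.** *There is an absolute constant $C$ such that for every classifier, radius, weight and density $p$ on $\mathcal X$ with $0<a\le p\le b$,*
$$\frac{a}{Cb}\,\mathbb E_p\,\iota\le\mathbb E_p(1-w)_+\le\frac{Cb}{a}\,\mathbb E_p\,\iota .$$

**Interpretation.** A distance function has slope $1$ almost everywhere, so it cannot reduce its variation by being flat. It can do so only by changing direction, so that its increments cancel. For nearest counterfactuals, a small mean WRC is thus evidence of unstable advice. The only other way for a CEGA to lower the mean is to charge more than necessary.

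## 6 Examples

**Example 1 (Theorems 1 and 2 are sharp).** Suppose $t\varphi(t)$ is nondecreasing, as it is for the weight of Xu and Wu. The density of $\nu$ is then a nondecreasing multiple of $\rho^{K-1}$, so
$$\int\frac r\rho\,d\nu\le\frac K{K-1}.\tag{2}$$
Let the closure of $B(x,\Delta+r)$ lie in the interior of $\mathcal X$. Set $h=1$ on the open ball with the point $x-\Delta e$ removed, and $h=-1$ elsewhere. Then $D(x)=\Delta$, and for $|v|=\rho<r$,
$$D(x+v)-D(x)=\min\big(|\Delta e+v|-\Delta,\ r-\rho\big).$$
The absolute value of this is at most $(\Delta-|\Delta e+v|)_++r-\rho$. By (2),
$$w(x)\le\omega(\Delta)+\frac1{(K-1)m_K}=\omega(\Delta)+O(K^{-1/2}).$$
If $\Delta\ge r$, one can remove the half-space $\{y:\langle y-x,e\rangle\le-\Delta\}$ instead of the point. This gives the same bound with $1/2$ in place of $\omega(\Delta)$.

For any classifier, $|\mathcal C_d(x+v)-\mathcal C_d(x)|\le2D(x)+2|v|$. So (2) gives $s(x)\le3D(x)/r+2$. The order $D(x)/r$ in Theorem 2 is therefore the largest possible.

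**Example 2 (The coefficient of the instability is optimal).** Fix $\alpha\in(0,1)$. Let $h$ alternate on $N$ equal slabs filling $\{x_1\le\alpha\}$, change sign at $x_1=\alpha$, and remain constant beyond it.

Consider instances with $x_1$ at distance more than $r$ from $\{0,\alpha,1\}$. If $x_1>\alpha$, then $w=1$ and $\iota=0$. On the slabs, $D\le\alpha/N$ and $u$ tends weakly to $0$, so $w\to0$ and $\iota\to1$ as $N\to\infty$. The remaining instances have volume at most $4r$, and they satisfy $w\le1/m_K$ and $\iota\le2$.

Letting $N\to\infty$ and then $r\to0$ gives $(\bar\iota,\bar w)\to(\alpha,1-\alpha)$. For the Gaussian weight, let $\sigma\to0$ instead. Thus the lower bound of Theorem 4 is optimal at every level of instability, and $B_K$ cannot be less than $1$.

**Example 3 (The coefficient $K-1$ is optimal).** Let the negative class be the closed ball of radius $\varepsilon$ about the centre $z$ of $\mathcal X$. Fix a nonzero smooth function $0\le\chi\le1$ with compact support in $(0,1)^K\setminus\{z\}$. For small $\varepsilon$, the map $\mathcal C=\mathcal C_d-\varepsilon\chi u$ is a CEGA with cost $D+\varepsilon\chi$.

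On the support of $\chi$ we have $u=(x-z)/|x-z|$, so $\mathrm{div}\,u=(K-1)/|x-z|$. As $r\to0$, we have $\bar\iota\to0$, $\bar w\to1$ and
$$\bar w_{\mathcal C}\to\int_{\mathcal X}|u+\varepsilon\nabla\chi|=1-\varepsilon(K-1)\int\frac{\chi}{|x-z|}+O(\varepsilon^2)=1-(K-1)\eta(\mathcal C)+O(\varepsilon^2).$$
Here $\eta(\mathcal C)$ is of exact order $\varepsilon$.

**Example 4 (The constant $2/9$ in Theorem 4 cannot exceed $1/4$).** Fix $\sigma$ and a positive integer $M$. Put
$$F(x)=\frac{\sqrt2}{\pi\sqrt K}\sum_{i=1}^K\cos\pi x_i,\qquad h=\mathrm{sgn}(F+M).$$
The function $F$ is invariant under the reflections. Its critical values are integer multiples of $\sqrt2/(\pi\sqrt K)$, so $-M$ is a regular value.

Let $x$ be uniform on $\mathbb T$ and let $K\to\infty$. Then $F(x)$ is tight and $|\nabla F(x)|\to1$ in probability. The Hessian of $F$ has operator norm at most $\pi\sqrt{2/K}$ everywhere. Taylor's formula gives $D(x)=|F(x)+M|+o_P(1)$. Since $u(x)$ is normal to the level set at the nearest point, also $u(x)=h(x)\nabla F(x)+o_P(1)$. The same holds at $y=x+\sigma G$, which is again uniform.

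Put $t=\pi^2\sigma^2/2$. The law of large numbers and the central limit theorem give
$$\langle\nabla F(x),\nabla F(y)\rangle\to e^{-t},\qquad F(y)-F(x)\Rightarrow\mathcal N\Big(0,\ \sigma^2\frac{1-e^{-t}}t\Big).$$
Integrating $u$ along the segment gives $\mathbb E(D(y)-D(x))^2\le\sigma^2$, which provides uniform integrability. As $M\to\infty$, the limiting probability that $h(x)=h(y)=1$ tends to $1$. So letting $K\to\infty$ and then $M\to\infty$ gives
$$J(\sigma)\to1-e^{-t},\qquad\bar w\to\sqrt{(1-e^{-t})/t}.$$
Finally, the limiting value of $(1-\bar w)/J(\sigma)$ tends to $1/4$ as $t\to0$.

## 7 Conclusion

For Euclidean nearest counterfactuals, WRC-Test gains essentially at most a factor of two over a hyperplane at interior instances of cost $D\gg r\sqrt K$. Any fixed gain there comes with a large SRC. On average over the cube, a CEGA scores below a hyperplane only if the nearest directions are unstable or the CEGA overcharges. We found the optimal coefficient for each effect, exactly for Gaussian weights and asymptotically in $K$ for the instability term under other weights.

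**Open Problems.** The best dimension-free constant in the upper bound of Theorem 4 lies in $[2/9,1/4]$, and we have not determined it. Our proofs also use the identity $|\nabla D|=1$ and rotation invariance. For $\ell_1$ cost, even the WRC of a hyperplane depends on its orientation, and we do not know what should replace Theorem 5.

## Appendix: Proofs

We write $Z(x,v)=D(x+v)-D(x)$. Unless $x$ is fixed, it is uniform on $\mathbb T$. Integrals over $\mathbb T$ are normalized to total mass $1$. By Fubini's theorem, the chain rule for $D$ is valid along almost every segment and arc used below.

### A.1 Proofs of Theorems 1–3

**Proof of Theorem 1.** Put $e=u(x)$. The point $x-\Delta e$ lies in $\Gamma$, so $D(x+v)\le|\Delta e+v|$. Hence $|Z|\ge(\Delta-|\Delta e+v|)_+$, and $w(x)\ge\omega(\Delta)$. Next,
$$\Delta+\langle e,v\rangle\le|\Delta e+v|\le\Delta+\langle e,v\rangle+\frac{|v|^2}{2\Delta}.$$
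Therefore $\mathbb E_\theta(\Delta-|\Delta e+\rho\theta|)_+$ lies between $\rho\,\mathbb E(\theta_1-\rho/(2\Delta))_+$ and $\rho\,\mathbb E(\theta_1)_+=m_K\rho/2$. The first quantity is at least $m_K\rho/2-\rho^2/(4\Delta)$. Divide by $m_K\rho$ and integrate against $\nu$. ∎

**Proof of Theorem 2.** Fix $x$, and put $e=u(x)$ and $g(v)=\langle e,v\rangle-Z(x,v)$. Then
$$|\langle e,v\rangle|-|Z|\le\mathrm{sgn}\langle e,v\rangle\,g(v),\qquad\nabla g(v)=u(x)-u(x+v).\tag{3}$$
Write $\theta=e\sin\alpha+\zeta\cos\alpha$ with $\zeta\perp e$ a uniform unit vector. The angle $\alpha\in(-\pi/2,\pi/2)$ has density $\cos^{K-2}\alpha/(2I_K)$, where $I_K=\int_0^{\pi/2}\cos^{K-2}\alpha\,d\alpha$. It follows that
$$m_K=\frac1{(K-1)I_K}.\tag{4}$$
Regard $g(\rho\theta)$ as a function of $\alpha$, for fixed $\rho$ and $\zeta$. Then
$$\int_0^{\pi/2}\big(g(\alpha)-g(-\alpha)\big)\cos^{K-2}\alpha\,d\alpha\le\int_{-\pi/2}^{\pi/2}|g'(\beta)|\int_{|\beta|}^{\pi/2}\cos^{K-2}\alpha\,d\alpha\,d\beta .$$
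The inner integral is at most $I_K\cos^{K-2}\beta$, because $0\le\cos(|\beta|+t)\le\cos\beta\cos t$ for $0\le t\le\pi/2-|\beta|$. Also $|g'|\le\rho|\nabla g|$. With (3) and (4), this yields
$$1-w(x)\le(K-1)I_K^2\int\mathbb E_\theta|u(x+\rho\theta)-u(x)|\,d\nu .$$
The factor $(K-1)I_K^2$ equals $2$ for $K=3$ and $3\pi^2/16$ for $K=4$. It is multiplied by $1-K^{-2}$ when $K$ increases by two. So it is always at most $2$.

Finally, for $y=x+v$, equation (1) gives
$$D(x)\big(u(y)-u(x)\big)=v-\big(\mathcal C_d(y)-\mathcal C_d(x)\big)-Z\,u(y).$$
Since $|Z|\le|v|\le r$, we conclude that $D(x)(1-w(x))\le2r(s(x)+2)$. ∎

**Proof of Theorem 3.** Fix $v$. Since $x-D(x)u(x)$ is a boundary point,
$$N(x):=D(x)^2+2D(x)\langle u(x),v\rangle+|v|^2-D(x+v)^2\ge0 .$$
The field $2Du=\nabla(D^2)$ has mean zero on $\mathbb T$, and translation preserves the mean of $D^2$. Hence $\mathbb EN=|v|^2$. Substituting $D(x+v)=D(x)+Z$ gives
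$$2D(x)\big(\langle u(x),v\rangle-Z\big)=N-(|v|^2-Z^2).$$
As $0\le|v|^2-Z^2\le|v|^2$, we get $\mathbb E\big[D(x)\,|Z-\langle u(x),v\rangle|\big]\le|v|^2$. Take $v=\rho\theta$, divide by $m_K\rho$, and average over $\theta$ and $\nu$. ∎

### A.2 Proof of Theorem 4

We begin with an elementary inequality. Put $k(\mu)=2+\mu/3+\mu^2/9$.

**Lemma 1.** *For $\mu\ge0$ and $y\ge-\mu$, we have $k(\mu)+y>0$ and*
$$e^{-y}-1+y\ge\frac{y^2}{k(\mu)+y}.$$

*Proof.* First, $k(\mu)-\mu=1+(1-\mu/3)^2>0$. For $y\ge0$ we have
$$(2+y)e^{-y}\ge2-y,\tag{5}$$
since the difference vanishes at $0$ and has derivative $1-(1+y)e^{-y}\ge0$. This is the claim with $2$ in place of $k(\mu)$, and $k(\mu)\ge2$. For $y=-z$ with $0\le z\le\mu$, use $k(\mu)\ge k(z)$ and
$$\begin{aligned}(e^z-1-z)(k(z)-z)&\ge z^2\Big(1+\frac z3+\frac{z^2}{12}\Big)\Big(1-\frac z3+\frac{z^2}{18}\Big)\\&=z^2+\frac{z^4(6-2z+z^2)}{216}\ge z^2 .\qquad∎\end{aligned}$$

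**Setup.** Replace $D$ by $D(\sigma\,\cdot)/\sigma$ on a rescaled torus, so that $\sigma=1$. Write $\ell=|\xi|^2/2$ for a Fourier frequency $\xi$. Since $|u|=1$, Parseval's identity gives
$$J(\sqrt t)=\sum_\xi|\hat u(\xi)|^2(1-e^{-t\ell}).\tag{6}$$
For $\lambda\in\mathbb R$, put $\mu=\lambda^2/2$ and $f=e^{i\lambda D}$. Then $|f|=1$ and $\nabla f=i\lambda uf$, so
$$\sum|\hat f|^2=1,\qquad\sum\ell|\hat f|^2=\mu.\tag{7}$$
Let $Z_t=Z(x,\sqrt tG)$, and define
$$\Theta_\lambda(t)=\mathbb E\cos(\lambda Z_t)=\sum|\hat f|^2e^{-t\ell}.$$
The identity $|z|=\frac1\pi\int_{\mathbb R}\lambda^{-2}(1-\cos\lambda z)\,d\lambda$, applied to $Z_1$ and to $G_1$, gives
$$\sqrt{\frac2\pi}\,(1-\bar w)=\frac1\pi\int_{\mathbb R}\frac{\Theta_\lambda(1)-e^{-\mu}}{\lambda^2}\,d\lambda,\qquad\sqrt{\frac2\pi}=\frac1\pi\int_{\mathbb R}\frac{1-e^{-\mu}}{\lambda^2}\,d\lambda.\tag{8}$$

**The lower bound on $\bar w$.** Put $q_t=1-\langle u(x),u(x+\sqrt tG)\rangle\ge0$. Parseval's identity for $\nabla f$ gives
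$$\Theta_\lambda'(t)=-\sum\ell|\hat f|^2e^{-t\ell}=-\mu\,\mathbb E\big[\cos(\lambda Z_t)(1-q_t)\big].$$
By (6), $J$ is nondecreasing. So for $t\le1$,
$$\Theta_\lambda'+\mu\Theta_\lambda=\mu\,\mathbb E[\cos(\lambda Z_t)q_t]\le\mu J(\sqrt t)\le\mu J(1).$$
Since $\Theta_\lambda(0)=1$, integration gives $\Theta_\lambda(1)-e^{-\mu}\le J(1)(1-e^{-\mu})$. Now (8) gives $1-\bar w\le J(1)$.

**The upper bound on $\bar w$.** Put $y=\ell-\mu$ and $k=k(\mu)$. By (7) and Lemma 1,
$$e^\mu\Theta_\lambda(1)-1=\sum|\hat f|^2(e^{-y}-1+y)\ge\sum\frac{y^2|\hat f|^2}{k+y}.$$
For complex functions in $H^1$, define
$$Q(f,F)=\sum y\,\hat f\,\overline{\hat F}=\int\Big(\tfrac12\nabla f\cdot\overline{\nabla F}-\mu f\overline F\Big).$$
Completing the square at each frequency shows that, for every $F\in H^1$,
$$\sum\frac{y^2|\hat f|^2}{k+y}\ge2\,\mathrm{Re}\,Q(f,F)-k\int|F|^2-Q(F,F).$$
Choose $F=i\lambda\psi f$, where $\psi$ is a real trigonometric polynomial independent of $\lambda$. Then $\nabla F=i\lambda(\nabla\psi+i\lambda\psi u)f$. Using $|u|=1$ again, we find
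$$2\,\mathrm{Re}\,Q(f,F)=\lambda^2\int\langle u,\nabla\psi\rangle,\qquad Q(F,F)=\frac{\lambda^2}2\int|\nabla\psi|^2 .$$
Therefore
$$\frac{\Theta_\lambda(1)-e^{-\mu}}{\lambda^2}\ge e^{-\lambda^2/2}\int\Big(\langle u,\nabla\psi\rangle-k(\mu)\psi^2-\tfrac12|\nabla\psi|^2\Big).$$
For a standard Gaussian $\lambda$, we have $\mathbb Ek(\lambda^2/2)=2+\frac16+\frac1{12}=\frac94$. Inserting the last display into (8) gives
$$1-\bar w\ge\int\Big(\langle u,\nabla\psi\rangle-\tfrac94\psi^2-\tfrac12|\nabla\psi|^2\Big).$$
Take $\hat\psi=\ell\hat D/(\frac94+\ell)$ for $|\xi|\le N$, and let $N\to\infty$. Since $|\hat u|^2=2\ell|\hat D|^2$,
$$1-\bar w\ge\frac12\sum|\hat u|^2\frac{\ell}{\frac94+\ell}\ge\frac29\sum|\hat u|^2\frac{2\ell}{2+\ell}\ge\frac29J(1).$$
The last step uses (5) and (6). ∎

### A.3 Proof of Theorem 5

We transfer Theorem 4 from Gaussians to spheres. Define
$$\delta(\rho)=m_K\rho-\mathbb E|Z(x,\rho\theta)|,\qquad j(\rho)=1-\mathbb E\langle u(x),u(x+\rho\theta)\rangle,\qquad j_G(\rho)=J(\rho/\sqrt K).$$
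Then
$$1-\bar w=\int\frac{\delta(\rho)}{m_K\rho}\,d\nu,\qquad\bar\iota=\int j\,d\nu.\tag{9}$$
By (6) and the concavity of $1-e^{-t}$,
$$j_G(\rho)\le j_G(t\rho)\le t^2j_G(\rho)\qquad(t\ge1).\tag{10}$$

**Lemma 2.** *The function $\delta$ is nonnegative and nondecreasing.*

*Proof.* For $\rho<\rho'$, we have
$$|Z(x,\rho'\theta)|\le|Z(x,\rho\theta)|+\int_\rho^{\rho'}|\langle u(x+t\theta),\theta\rangle|\,dt .$$
For each $t$, the point $x+t\theta$ is uniform and independent of $\theta$. So the integral has mean $m_K(\rho'-\rho)$. Finally, $\delta(0)=0$. ∎

**Lemma 3.** *There are constants $\beta_K\in[1,\infty)$ with $\beta_K\to1$ such that $j_G/\beta_K\le j\le\beta_Kj_G$.*

*Proof.* Let $V=\sqrt K\theta_1$. By Parseval's identity, it suffices to bound the ratio
$$\frac{1-\mathbb E\cos tV}{1-e^{-t^2/2}},\qquad t>0,$$
from above and below. Since $\mathbb EV^2=1$ and $\mathbb EV^4\le3$, the numerator and denominator both lie in $[t^2/2-t^4/8,\ t^2/2]$. So the ratio tends to $1$ as $t\to0$, uniformly in $K$.

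For fixed $K$, the ratio is positive and continuous, and it tends to $1$ as $t\to\infty$, because $V$ has a density. This gives a finite $\beta_K$. As $K\to\infty$, the density of $V$ converges pointwise to the Gaussian density, hence in $L^1$ by Scheffé's lemma. So the numerator converges to the denominator uniformly in $t$, and $\beta_K\to1$. ∎

**Completing the proof.** Let $R=|G|/\sqrt K$. Theorem 4 with $\sigma=\rho/\sqrt K$ says that
$$\tfrac29\,m_K\rho\,\mathbb E[R]\,j_G(\rho)\le\mathbb E\,\delta(\rho R)\le m_K\rho\,\mathbb E[R]\,j_G(\rho).\tag{11}$$
Let $t\ge1$. Lemma 2, (10), (11) and $\mathbb ER\le1$ give
$$\delta(\rho)\Pr(tR\ge1)\le\mathbb E\,\delta(t\rho R)\le t^3m_K\rho\,j_G(\rho).$$
Hence
$$\delta(\rho)\le U_Km_K\rho\,j_G(\rho),\qquad U_K=\inf_{t\ge1}\frac{t^3}{\Pr(tR\ge1)}.\tag{12}$$
Now let $0<t\le1$. Lemma 2 and (10)–(12) give
$$\begin{aligned}\delta(\rho)&\ge\mathbb E\,\delta(t\rho R)-\mathbb E[\delta(t\rho R);\,tR>1]\\&\ge m_K\rho\,j_G(\rho)\,t^3\Big(\tfrac29\mathbb ER-U_K\,\mathbb E[R^3;\,tR>1]\Big).\end{aligned}$$
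Let $L_K$ be the supremum over $t\in(0,1]$ of the factor multiplying $m_K\rho\,j_G(\rho)$. It is positive, as small $t$ shows.

As $K\to\infty$, $R\to1$ in probability and $\mathbb ER^6$ stays bounded. So $U_K\to1$ and $L_K\to2/9$. By (9) and Lemma 3, the theorem holds with $A_K=L_K/\beta_K$ and $B_K=U_K\beta_K$. ∎

### A.4 Proof of Theorem 6

Let $E=D_{\mathcal C}-D$, which is bounded and nonnegative. Fix $\rho$, and put $y=x+\rho\theta$ and $Z=D(y)-D(x)$. Then
$$|D_{\mathcal C}(y)-D_{\mathcal C}(x)|\ge|Z|+\mathrm{sgn}(Z)\big(E(y)-E(x)\big).$$
The pair $(x,y)$ is exchangeable on $\mathbb T$, and exchanging it reverses the sign of $Z$. Therefore
$$\mathbb E|D_{\mathcal C}(y)-D_{\mathcal C}(x)|\ge\mathbb E|Z|-2\,\mathbb E\big[E(x)\,\mathbb E_\theta\,\mathrm{sgn}(Z)\big].$$
Fix $x$, and put $t=\rho/(2D(x))$. If $\langle u(x),\theta\rangle<-t$, then $y$ is at distance less than $D(x)$ from the boundary point $x-D(x)u(x)$. In that case $Z<0$. Hence
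$$\mathbb E_\theta\,\mathrm{sgn}(Z)\le1-2\Pr(\theta_1<-t)=\Pr(|\theta_1|\le t).$$
Since $K\ge3$, the density $(1-z^2)^{(K-3)/2}/(2I_K)$ of $\theta_1$ is largest at $z=0$. By (4), the last probability is at most $(K-1)m_Kt$. We obtain
$$\mathbb E|D_{\mathcal C}(y)-D_{\mathcal C}(x)|\ge\mathbb E|Z|-(K-1)m_K\rho\,\eta(\mathcal C).$$
Divide by $m_K\rho$ and integrate against $\nu$. The remaining claims follow from Theorems 5 and 4. ∎

### A.5 Proof of Theorem 7

Theorem 5 gives the lower bound:
$$\mathbb E_p(1-w)_+\ge a(1-\bar w)\ge aA_K\bar\iota\ge\frac abA_K\,\mathbb E_p\,\iota .$$

For the upper bound, we use that $\varphi$ is nonincreasing. Up to a null set, $\varphi\mathbf 1_{(0,r)}=\int\mathbf 1_{(0,R)}\,d\Lambda(R)$ for a positive measure $\Lambda$ on $(0,r]$.

Fix $x$, choose coordinates $v=(v_1,v')$ with $u(x)$ as the first axis, and take $g$ as in (3). Then
$$\partial_1g(v)=q(x,v):=1-\langle u(x),u(x+v)\rangle\ge0 .$$
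Integrate by parts along each chord of the ball $B_R$ parallel to $u(x)$. This gives
$$\begin{aligned}\int_{B_R}(|v_1|-|Z|)\,dv&\le\int_{B_R}\mathrm{sgn}(v_1)\,g\,dv=\int_{B_R}\Big(\sqrt{R^2-|v'|^2}-|v_1|\Big)q\,dv\\&\le\int_{B_R}\sqrt{R^2-|v|^2}\;q\,dv .\end{aligned}$$
The right side is nonnegative. Integrating over $R$ and $x$, we get
$$W_0\int_{\mathcal X}(1-w)_+\le\iint_{B_R}\sqrt{R^2-|v|^2}\;j(|v|)\,dv\,d\Lambda(R).$$
On the other hand,
$$W_0\,\bar\iota=\iint_{B_R}m_K|v|\,j(|v|)\,dv\,d\Lambda(R).$$
By Lemma 3 and (10), for $|v|\le R$,
$$\frac{|v|^2}{\beta_KR^2}\,j_G(R)\le j(|v|)\le\beta_K\,j_G(R).$$
So, by the Cauchy–Schwarz inequality, the first inner integral is at most $\beta_Kj_G(R)\,|B_R|\,R\sqrt{2/(K+2)}$. The second is at least $\beta_K^{-1}j_G(R)\,|B_R|\,R\,m_KK/(K+3)$. Since $1/m_K\le\sqrt{\pi K/2}$ and $K\ge3$, the first is at most $4\beta_K^2$ times the second. Thus
$$\mathbb E_p(1-w)_+\le4b\beta_K^2\,\bar\iota\le\frac ba\,4\beta_K^2\,\mathbb E_p\,\iota .$$
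Take $C=\sup_K\max(1/A_K,\,4\beta_K^2)$, which is finite. ∎
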